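# False Discovery Rate Control in Top-k Pattern Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$k$ mining algorithm reports the $k$ best patterns of a dataset. Their significance can be judged against the pool of top-$k$ lists mined from randomized datasets. The outcome depends on $k$, and we determine what it costs to choose $k$ after seeing the data. For fixed $k$ and positively dependent statistics, a step-up test calibrated on the pool controls the false discovery rate (FDR) with no correction factor. It is the Westfall–Young test when $k=1$ and the Benjamini–Hochberg test when all patterns are listed, and in between it can have full power where both fail. Choosing the $k$ that gives the most discoveries multiplies the FDR bound by $1+\ln G$, where $G$ is the ratio of the Westfall–Young threshold to the Bonferroni threshold. This factor is sharp at small levels. For normal statistics, a sharp bound of the same form holds for greedy algorithms that skip redundant patterns.

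## 1 Introduction

This paper is about deciding which entries in a list of top-scoring patterns are statistically significant. Such a list comes from a search through many candidates, so its entries look impressive even in random data. Hanhijärvi, Puolamäki and Garriga [9] proposed to run the same algorithm on randomized datasets, pool the outputs, and give each observed pattern a $p$-value according to its rank in the pool. One of their algorithms, $\max_{10}$, returns the ten largest statistics. They studied the family-wise error rate (FWER), and conjectured that the Benjamini–Yekutieli correction [5] would control the FDR.

The choice of the number ten matters. Patterns come in groups of near-duplicates, and one chance fluctuation lifts a whole group. A randomized dataset can put at most $k$ patterns into the pool, so a short list limits the weight of such accidents. It also limits the number of discoveries. A user will therefore try several lengths and keep the most productive one. We ask what this does to the error rate. To our knowledge, the question has not been raised before.

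Existing theory does not settle even the case of a fixed length. Pooled $p$-values are valid only on average over the output. On such $p$-values the Benjamini–Hochberg (BH) test [4] can exceed its level under independence, and can do so by a factor logarithmic in the number of hypotheses under positive dependence [3].

Our contribution rests on a strengthening of the theorem of Benjamini and Yekutieli on positive dependence. Let $N(t)$ be the number of raw $p$-values that are at most $t$. For the step-up test with critical values $t/k,2t/k,\dots,t$, their argument bounds the FDR by the null expectation of $N(t)/k$. We show that $N(t)$ may be replaced by $\min(N(t),k)$, which makes the bound exactly a pooled $p$-value. A version for arbitrary critical values then gives the price of a free length. The price depends on the redundancy of the patterns and not on their number.

Section 2 sets up the problem, and Section 3 states the results. The proofs are in Section 4. Section 5 discusses earlier work, Section 6 compares power in a synthetic model, and Section 7 concludes.

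## 2 Formal problem statement

Let $\mathcal P$ be a universe of $m$ patterns, $f(x,D)$ the statistic of pattern $x$ in dataset $D$, and $\Pi_0$ a null distribution of datasets. We write $\Pr_0$ and $\mathbb E_0$ for probability and expectation under $\Pi_0$. The statistics are assumed to share one continuous marginal distribution under $\Pi_0$. Its upper tail at $f(x,D)$ is the *raw $p$-value* $u_x$, which is uniform under $\Pi_0$.

Patterns are ranked by increasing $u_x$, with ties broken by a fixed order. The sorted values are $u_{(1)}\le\dots\le u_{(m)}$, and the algorithm $\max_k$ outputs the first $k$ patterns.

For an algorithm $A$ that always outputs $k$ patterns, the two empirical $p$-values of [9] coincide. As the number of randomizations grows, they converge to the *pooled $p$-value* $F_A(u_x)$, where
$$F_A(t)=\frac1k\,\mathbb E_0\,\bigl|\{y\in A(D):u_y\le t\}\bigr|.$$
For $A=\max_k$ we write $F_k$. With $N(t)=|\{x\in\mathcal P:u_x\le t\}|$, we have
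$$F_k(t)=\mathbb E_0\,T_k(t),\qquad T_k(t)=\frac{\min(N(t),k)}{k}.$$
The function $F_A$ is continuous and nondecreasing, with $F_A(t)\le mt/k$ and $F_A(1)=1$.

The observed data need not follow $\Pi_0$. An unknown set $\mathcal P_0\subseteq\mathcal P$ of patterns is null. If a method declares $R$ patterns significant and $V$ of them are null, its FDR is $\mathbb E[V/\max(R,1)]$. We fix a level $\alpha\in(0,1)$ and make two standard assumptions throughout. A set $U\subseteq[0,1]^{\mathcal P}$ is *increasing* if it is closed under increasing any coordinate.

* **Subset pivotality** [19]. The vector $(u_x)_{x\in\mathcal P_0}$ has the same distribution as under $\Pi_0$.
* **Positive regression dependence (PRDS)** [5]. For each null $x$ and each measurable increasing set $U$, the probability $\Pr(u\in U\mid u_x\le t)$ is nondecreasing in $t$. The same holds under $\Pi_0$ for every $x$.

**Problem 1.** What FDR can be guaranteed from the pooled $p$-values of $\max_k$, and how does the guarantee change when $k$ is chosen from the data?

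**Example 1.** In the *normal model*, the statistics are jointly normal with means $\theta_x$, unit variances and correlations $\Sigma_{xy}\ge0$. The matrix $\Sigma$ may be singular. A pattern is null if $\theta_x=0$, and $\Pi_0$ sets all means to zero. Both assumptions hold (Section 4.3).

Subgroup discovery with a numerical target is an instance. The rows have independent normal targets $y_j$ of unit variance, a pattern $x$ covers a nonempty set $C_x$ of rows, and $f(x,D)=|C_x|^{-1/2}\sum_{j\in C_x}y_j$. The correlations are $|C_x\cap C_y|/\sqrt{|C_x||C_y|}$.

## 3 Main contribution: Tests for lists of fixed and free length

Given critical values $0<t_1\le\dots\le t_k\le1$, the *step-up test* finds the largest $r\le k$ with $u_{(r)}\le t_r$ and declares the first $r$ patterns significant. If there is no such $r$, it declares nothing. Define
$$\tau_r=\max\{t:F_r(t)\le\alpha\},\qquad g_r=\frac{m\tau_r}{\alpha r},\qquad G=g_1 .$$
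The *gain* $g_r$ compares $\tau_r$ with the BH critical value $\alpha r/m$. Since $\tau_1$ is the single-step Westfall–Young threshold [19], $G$ is the gain of that method over Bonferroni. Lemma 2 will show that
$$G=g_1\ge g_2\ge\dots\ge g_m=1 .$$

**Definition 1 (Fixed-length test).** The fixed-length test is the step-up test with $t_r=r\tau_k/k$ for $r\le k$.

**Definition 2 (Free-length test).** The free-length test with maximal length $k$ is the step-up test with $t_r=\tau_r$ for $r\le k$. It reports the longest list $\max_r(D)$ whose pooled $p$-values are all at most $\alpha$.

Both tests need only top-$k$ lists from the observed and randomized data. We also consider *pooled BH*, which applies BH to the $k$ pooled $p$-values of an algorithm $A$. On the raw scale, this is a step-up test on the output of $A$ with
$$t_r=\max\{t:F_A(t)\le\alpha r/k\}.\tag{1}$$

**Theorem 1.** For every $k$, the fixed-length test has FDR at most $\alpha$. In the normal model, so does pooled BH for $\max_k$.

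Thus a user who wants at most $k$ discoveries may multiply every BH critical value by $g_k$ at no cost. Running the fixed-length test for all lengths up to $k$ and keeping the largest outcome gives exactly the free-length test. The same is true of pooled BH. Our main result bounds the cost of this choice.

**Theorem 2.** Let $\beta=\alpha\,(1+\ln(g_1/g_k))$, so that $\beta\le\alpha(1+\ln G)$.

(a) The free-length test with maximal length $k$ has FDR at most $\beta$.

(b) Suppose $\beta\le1$. Consider any method that declares a set $S$ of at most $k$ patterns such that $F_{|S|}(u_x)\le\alpha$ for all $x\in S$. Its FDR is at most $\beta\,(1+\ln(1/\beta))$.

Part (b) covers any rule for choosing the length, and any mining algorithm whose output meets its condition.

Put $\gamma=-\ln(1-\alpha)/\alpha$. For independent statistics $G\le\gamma$, so at $\alpha=0.05$ the bound in (a) is below $0.0513$ for every $m$. In the normal model, running the free-length test at level $\alpha/(1+\ln G)$ restores control at level $\alpha$.

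Many algorithms skip redundant patterns. Suppose that the non-redundant sets are the independent sets of a matroid of rank $k\ge1$ on $\mathcal P$. The *greedy algorithm* scans the ranked patterns and keeps each one that leaves the kept set non-redundant. Examples are the best pattern from each group of a fixed partition, and the maximum spanning tree on pairs of attributes.

**Theorem 3.** In the normal model, pooled BH for a greedy algorithm has FDR at most $\alpha(1+\ln\Gamma)$, where $\Gamma=t_k/(kt_1)$ and $t_r$ is given by (1).

Neither logarithm can be removed.

**Theorem 4.** Let $g>1$ and $\varepsilon>0$. In each of the following cases there is a normal model, with all patterns null, in which
$$\mathrm{FDR}\ge1-(1-\alpha)g^{-\alpha}-\varepsilon:$$

(a) the free-length test with $k=m$, where $G\le\gamma g+\varepsilon$;

(b) pooled BH for the best pattern of each group in a partition, where $\Gamma\le\gamma g+\varepsilon$.

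As $\alpha\to0$, we have $\gamma\to1$ and $1-(1-\alpha)g^{-\alpha}\sim\alpha(1+\ln g)$. Theorems 2(a) and 3 are therefore sharp at small levels, including their constants. At $\alpha=0.05$ and $G\le100$, the worst FDR of the free-length test lies between $0.24$ and $0.29$.

The next result shows that, for each individual $\Pi_0$, the pooled $p$-values limit what any step-up test can do. Its correction terms are raw critical values, which are typically tiny in pattern mining.

**Proposition 1.** Fix $\Pi_0$. Suppose a step-up test has FDR at most $\alpha$ for every distribution of $u$ satisfying the two assumptions. Then $F_k(t_k)\le\alpha+t_k$, and $F_r(t_r)\le2\alpha+t_r$ for all $r\le k$.

Finally, control does not require infinitely many randomizations. For critical values $t_1,\dots,t_k$, define the weights
$$w_r=\max\Bigl(0,\;1-\frac{t_{r+1}/(r+1)}{t_r/r}\Bigr)\quad(r<k),\qquad w_k=1.\tag{2}$$
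They do not change when all critical values are multiplied by a constant. Fix a shape $0<s_1\le\dots\le s_k=1$ with weights $w_r$. For a dataset $D'$ and $\lambda\in[0,1]$, let
$$L(\lambda,D')=\min\Bigl(1,\;\sum_{r=1}^k w_rT_r(\lambda s_r-)\Bigr),$$
where $T_r(t-)$ is computed from $D'$ by counting raw $p$-values strictly below $t$.

**Theorem 5.** Let $D_1,\dots,D_n$ be independent samples from $\Pi_0$, independent of the observed data, with $n+1\ge1/\alpha$. Let $\hat\lambda$ be the largest $\lambda\in[0,1]$ such that
$$1+\sum_{i=1}^nL(\lambda,D_i)\le\alpha(n+1).$$
Then the step-up test with critical values $\hat\lambda s_r$ has FDR at most $\alpha$.

The shape $s_r=r/k$ gives a version of the fixed-length test. In that case $\hat\lambda$ is the value of rank $\lfloor k(\alpha(n+1)-1)\rfloor+1$ among the $nk$ raw $p$-values in the pool. The shape $s_r=\tau_r/\tau_k$, which may be estimated from separate randomizations, gives a calibrated free-length test.

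## 4 Theory of testing with pooled p-values

We first explain why the guarantee in [9] cannot be our starting point. We then prove three lemmas, the upper bounds, and the lower bounds.

### 4.1 The minP-property is not enough

The minP-property of [9] is a condition on the smallest pooled $p$-value under $\Pi_0$. It holds whenever the output size is constant [9, Lemma 1]. Theorem 1 of [9] asserts that it gives Holm's method strong control of the FWER. This fails already for $\max_{10}$.

**Example 2.** Take 100 independent normal statistics, let nine means tend to infinity, and keep the others at zero. With probability tending to one, Holm's method declares the nine signals. It then compares the pooled $p$-value of the best null pattern with $\alpha$. Since $F_{10}(t)\le10t$, the limiting FWER is at least $1-(1-\alpha/10)^{91}$. At $\alpha=0.05$ this exceeds $0.36$.

For the FDR, too, some restriction on the algorithm is needed.

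**Example 3.** Take independent normal statistics for patterns $x_1,\dots,x_m$. Let $A$ output $x_2$ if $u_{x_1}>\alpha/2$, and the best of $x_2,\dots,x_m$ otherwise. Then $F_A(t)\le t+\alpha/2$. Let $x_1$ be the only signal, with mean tending to infinity. In the limit, a null pattern is declared with probability at least $1-(1-\alpha/2)^{m-1}$. With one output, the Holm, BH and Benjamini–Yekutieli methods coincide. So the FDR conjecture of [9] is false for unrestricted algorithms.

### 4.2 A truncated step-up inequality

Let $N_0(t)$ count the null patterns with $u_x\le t$, and put $T_r^0(t)=\min(N_0(t),r)/r$.

**Lemma 1.** Let $0<t_1\le\dots\le t_k\le1$ have weights (2). Let $R=R(u)\in\{0,\dots,k\}$ be nonincreasing in each coordinate of $u$, and suppose that for $1\le r<k$,
$$R\le r\ \Longrightarrow\ N(t_r)\le r.\tag{3}$$
Put $Q=T^0_R(t_R)$, with $Q=0$ if $R=0$. Then
$$\mathbb E\,Q\le\mathbb E_0\min\Bigl(1,\sum_{r=1}^kw_rT_r(t_r)\Bigr)\le\sum_{r=1}^kw_rF_r(t_r).\tag{4}$$
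In particular, both bounds apply to the FDR of the step-up test.

*Proof.* Let $Y=\sum_rw_rT_r^0(t_r)$, which is nonincreasing in $u$. The events
$$U_r=\{Y<1,\ R\le r\},\qquad 0\le r\le k,$$
are nested increasing sets. For $r\ge1$ we have $N_0(t_r)\le r$ on $U_r$. For $r<k$ this follows from (3), and for $r=k$ it follows from $Y<1$ and $w_k=1$. Since $Q\le1$,
$$\mathbb E\,Q\le\Pr(Y\ge1)+\sum_{x\in\mathcal P_0}\sum_{r=1}^k\frac1r\Pr(u_x\le t_r,\ U_r\setminus U_{r-1}).$$

Fix a null $x$. Put $c_r=t_r/r$ and $q_r=\Pr(u_x\le t_r,\,U_r)/t_r$, with $c_{k+1}=q_0=0$. By PRDS,
$$\Pr(u_x\le t_r,\,U_{r-1})/t_r\ge q_{r-1}.$$
The inner sum above is therefore at most
$$\sum_rc_r(q_r-q_{r-1})=\sum_r(c_r-c_{r+1})q_r\le\sum_rw_rc_rq_r=\sum_r\frac{w_r}{r}\Pr(u_x\le t_r,\,U_r).$$
Summing over the null patterns gives
$$\sum_rw_r\,\mathbb E\Bigl[\frac{N_0(t_r)}{r}\mathbf 1_{U_r}\Bigr]=\sum_rw_r\,\mathbb E\bigl[T_r^0(t_r)\mathbf 1_{U_r}\bigr]\le\mathbb E\bigl[Y\mathbf 1_{Y<1}\bigr].$$
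Hence $\mathbb EQ\le\mathbb E\min(1,Y)$. By subset pivotality, the last expectation may be taken under $\Pi_0$. Using $T_r^0\le T_r$ gives (4).

For the step-up test, let $R$ be the number of declared patterns. It is nonincreasing in $u$. If $R\le r<k$, the comparison at rank $r+1$ fails, so $N(t_r)\le N(t_{r+1})\le r$. Finally, $V\le\min(N_0(t_R),R)$ when $R\ge1$, so the FDR is at most $\mathbb EQ$. ∎

**Lemma 2.** The sequence $\tau_r$ is positive and nondecreasing, the sequence $\tau_r/r$ is nonincreasing, and $\tau_m=\alpha$.

*Proof.* The first and last claims follow from $F_r(t)\le mt/r$, $F_{r+1}\le F_r$ and $F_m(t)=t$.

For the second, put $t=\tau_{r+1}$ and $s=rt/(r+1)$. The event $U=\{N(t)\le r\}$ is increasing. Summing the PRDS inequality over all patterns gives
$$\mathbb E_0[N(s)\mathbf 1_U]\le\frac st\,\mathbb E_0[N(t)\mathbf 1_U].$$
Consequently
$$F_r(s)\le\Pr\nolimits_0(U^c)+\frac{\mathbb E_0[N(s)\mathbf 1_U]}{r}\le\Pr\nolimits_0(U^c)+\frac{\mathbb E_0[N(t)\mathbf 1_U]}{r+1}=F_{r+1}(t)\le\alpha .$$
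Thus $\tau_r\ge s$. ∎

### 4.3 Greedy algorithms in the normal model

We use two standard facts about matroids [13]. The greedy algorithm keeps $x$ exactly when $x$ is not spanned by the patterns ranked before it. The number of kept patterns with $u_y\le t$ is the matroid rank of $\{y:u_y\le t\}$. The algorithm $\max_k$ is greedy for the matroid of sets of size at most $k$.

Write $Z_y=f(y,D)$. For a null pattern $x$, the residual vector
$$W^x=(Z_y-\Sigma_{xy}Z_x)_{y\in\mathcal P}$$
is independent of $Z_x$. Since $\Sigma_{xy}\ge0$, fixing $W^x$ makes every $u_y$ a nondecreasing function of $u_x$. This proves PRDS, as in [5]. Subset pivotality holds because the covariance does not depend on the means.

**Lemma 3.** In the normal model, let $A_0$ be the greedy algorithm $A$ run on the null patterns alone. For each null $x$ and fixed $W^x$, the values of $u_x$ at which $A_0$ keeps $x$ form an initial interval of $(0,1)$. Its length $a_x=a_x(W^x)$ satisfies
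$$\sum_{x\in\mathcal P_0}\mathbb E\min(a_x,t)\le kF_A(t).\tag{5}$$
Moreover, $F_A$ is concave, and $t_r/r$ is nondecreasing for the critical values (1).

*Proof.* The difference $Z_y-Z_x=W^x_y-(1-\Sigma_{xy})Z_x$ is nonincreasing in $Z_x$. As $Z_x$ grows, the set of patterns ranked before $x$ can only shrink, and so can its span. This proves the first claim.

The left side of (5) is the expected number of outputs of $A_0$ with $u_x\le t$. This is the expected rank of $\{x\in\mathcal P_0:u_x\le t\}$. Subset pivotality and monotonicity of rank give (5).

Under $\Pi_0$ all patterns are null and (5) is an equality, so $F_A$ is concave. Hence $t/F_A(t)$ is nondecreasing. The last claim follows from $F_A(t_r)=\alpha r/k$. ∎

### 4.4 Validity of the tests

*Proof of Theorem 1.* For the fixed-length test, $t_r/r$ is constant. For pooled BH in the normal model, it is nondecreasing by Lemma 3. In both cases $w_r=0$ for $r<k$, and $t_k=\tau_k$. Lemma 1 bounds the FDR by $F_k(\tau_k)=\alpha$. ∎

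*Proof of Theorem 2.* (a) For $t_r=\tau_r$ and $r<k$, Lemma 2 gives
$$w_r=1-g_{r+1}/g_r\le\ln(g_r/g_{r+1}).$$
Since $F_r(\tau_r)=\alpha$, the right side of (4) is at most $\beta$.

(b) Every $x\in S$ has $u_x\le\tau_{|S|}$. The proportion of null patterns in $S$ is therefore at most $\max_{r\le k}T_r^0(\tau_r)$. By subset pivotality, the FDR is at most $\mathbb E_0M$, where $M=\max_{r\le k}T_r(\tau_r)$.

For $y\in(0,1]$, let $R_y$ be the largest $r\le k$ with $N(\tau_r)\ge yr$, or zero if there is none. It is nonincreasing in $u$. It satisfies (3), because $R_y\le r<k$ implies
$$N(\tau_r)\le N(\tau_{r+1})<y(r+1)\le r+1.$$
Apply Lemma 1 to $R_y$ under $\Pi_0$. When $M\ge y$, the corresponding $Q$ is at least $y$. Hence $\Pr_0(M\ge y)\le\beta/y$, and
$$\mathbb E_0M\le\int_0^1\min(1,\beta/y)\,dy=\beta\,(1+\ln(1/\beta)).\qquad∎$$

We can now check two claims made in Section 3. First, suppose the fixed-length test of length $j$ declares $r\ge1$ patterns. Then $u_{(r)}\le r\tau_j/j\le\tau_r$. Pooled BH gives the same conclusion, because $rF_r\le jF_j$. Conversely, if $u_{(r)}\le\tau_r$, both tests of length $r$ declare $r$ patterns. So the most productive length yields the free-length test.

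Second, in the normal model $G=m\tau_1/F_1(\tau_1)$ does not increase when the level is lowered, since $F_1$ is concave. This justifies the corrected level $\alpha/(1+\ln G)$.

*Proof of Theorem 3.* The number $R$ of declared patterns is the largest $r$ for which $\{y:u_y\le t_r\}$ has rank at least $r$, or zero if there is none. Fix a null $x$ and condition on $W^x$. Then $R$ is a nonincreasing function of $u_x$.

Let $I$ be the set of values of $u_x$ at which $x$ is declared, and suppose it is nonempty. Let $r$ be the least value of $R$ on $I$, attained at $v$. Then $v\le t_r$. At any larger point of $I$ we also have $R=r$, so $I\subseteq(0,t_r]$. A null pattern kept by $A$ is also kept by $A_0$, so $I\subseteq(0,a_x]$. The conditional contribution of $x$ to the FDR is thus at most $\min(a_x,t_r)/r$.

Put $c_j=t_j/j$, $c_0=0$ and $y_j=\min(a_x,t_j)/t_j$. The $c_j$ are nondecreasing by Lemma 3, and the $y_j$ are nonincreasing. Hence
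$$\frac{\min(a_x,t_r)}{r}=c_ry_r\le\sum_{j=1}^k(c_j-c_{j-1})\,y_j .$$
The last bound also holds when $I$ is empty. Take expectations and sum over the null patterns. By (5), the expectations of $y_j$ sum to at most $\alpha j/t_j=\alpha/c_j$. Therefore
$$\mathrm{FDR}\le\alpha\sum_{j=1}^k\Bigl(1-\frac{c_{j-1}}{c_j}\Bigr)\le\alpha\Bigl(1+\ln\frac{c_k}{c_1}\Bigr).\qquad∎$$

*Proof of Theorem 5.* The function $L(\cdot,D')$ is nondecreasing and left-continuous, and almost surely vanishes near zero. So $\hat\lambda$ exists and is almost surely positive.

Let $D_{n+1}$ be a further independent sample from $\Pi_0$. Condition on $D_1,\dots,D_n$ and apply the first bound in (4). Strict and non-strict counts agree almost surely, so
$$\mathrm{FDR}\le\mathbb E\,L(\hat\lambda,D_{n+1}).$$
Let $\lambda^*$ be the largest $\lambda\in[0,1]$ with $\sum_{i=1}^{n+1}L(\lambda,D_i)\le\alpha(n+1)$. Since $L\le1$, we have $\hat\lambda\le\lambda^*$. As $\lambda^*$ is symmetric in the $n+1$ datasets,
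$$\mathbb E\,L(\hat\lambda,D_{n+1})\le\mathbb E\,L(\lambda^*,D_{n+1})=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}L(\lambda^*,D_i)\le\alpha.\qquad∎$$

### 4.5 Sharpness

The examples use duplicated patterns on many different scales. Each scale gives a separate chance of a false discovery.

*Proof of Theorem 4.* Fix $J\ge1$. For $0\le j\le J$, put $S_j=g^{(j-J)/J}$ and $\pi_j=S_j-S_{j-1}$, with $S_{-1}=0$. Then $\pi_0=1/g$ and $\sum_j\pi_j=1$.

Let $B$ be a large integer. Put $b_j=B^j$ in case (a) and $b_j=B^{J-j}$ in case (b). Class $j$ contains $n_j=\lceil\pi_jB^{J+1}/b_j\rceil$ standard normal variables, each of which is the statistic of $b_j$ patterns. All these variables are independent. As $B\to\infty$, we have $n_j\to\infty$ and $n_jb_j/m\to\pi_j$.

In case (b), the $\ell$-th copies of the variables in class $j$ form one group, for each $j$ and each $\ell\le b_j$. The algorithm then outputs $b_j$ copies of the best variable in class $j$, and $k=\sum_jb_j$.

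Write $t_r$ for the critical values in either case. If some variable in class $j$ has raw $p$-value at most $t_{b_j}$, the test makes a discovery. All patterns are null, so
$$\mathrm{FDR}\ge1-\prod_{j=0}^J(1-t_{b_j})^{n_j}.\tag{6}$$

Fix $j\ge1$ and $0<c<\alpha/S_j$, and put $t=cb_j/m$. In case (a),
$$F_{b_j}(t)\le\sum_{i\le j}\frac{n_ib_it}{b_j}+\sum_{i>j}n_it\longrightarrow cS_j<\alpha.$$
In case (b), $kF_A(t)=\sum_ib_i(1-(1-t)^{n_i})$, so
$$\frac{kF_A(t)}{b_j}\le\sum_{i\le j}\frac{n_ib_it}{b_j}+\sum_{i>j}\frac{b_i}{b_j}\longrightarrow cS_j<\alpha.$$
In both cases $t_{b_j}\ge cb_j/m$ for large $B$. Letting $c$ increase to $\alpha/S_j$ shows that the $j$-th factor in (6) has upper limit at most $\exp(-\alpha\pi_j/S_j)$.

Now consider class 0. In case (a), $(1-\tau_1)^{\sum_in_i}=1-\alpha$ and $\sum_in_i\sim n_0\sim m/g$. Its factor tends to $1-\alpha$, and $G\to\gamma g$.

In case (b), $b_0\sim k$, and $F_A(t)=1-(1-t)^{n_0}+o(1)$ uniformly in $t$. Thus $(1-t)^{n_0}\to1-\alpha$ at both $t=t_{b_0}$ and $t=t_k$. The factor again tends to $1-\alpha$, and $n_0t_k\to\alpha\gamma$. Since $t_1\ge\alpha/m$,
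$$\Gamma\le\frac{mt_k}{\alpha k}\longrightarrow\gamma g.$$

Finally, $\sum_{j\ge1}\pi_j/S_j=J(1-g^{-1/J})$, which tends to $\ln g$ as $J\to\infty$. Choose $J$, and then $B$, large enough. ∎

*Proof of Proposition 1.* Fix $r\le k$. Make any $r$ patterns non-null, with raw $p$-values identically $t_r$, and let the others be distributed as under $\Pi_0$. Both assumptions hold, because a section of an increasing set is increasing.

The test declares at least $r$ patterns. Put $j=\min(N_0(t_r),r)$. Almost surely the first $j$ patterns are null, and at most $r$ declared patterns are non-null. Hence
$$\frac VR\ge\frac{j}{j+r}\ge\frac{j}{2r}.$$
If $r=k$, then $R=k$ and $V/R=j/k$. Removing $r$ patterns lowers the expected count under $\Pi_0$ by $rt_r$, so $\mathbb E[j/r]\ge F_r(t_r)-t_r$. Both claims follow. ∎

## 5 Related work

### 5.1 Methods that pool null statistics

$P$-values that are valid on average were studied by Armstrong [2] and are now called compound $p$-values. He showed that BH has FDR at most $\alpha(1+\frac12+\dots+\frac1m)$ on them. Barber and Samworth [3] proved the bound $1.93\alpha$ under independence, and gave an example with FDR at least $7\alpha/6$. They also showed that logarithmic inflation is possible under PRDS. That example is why we require a common marginal distribution. Theorem 1 shows that the averaging caused by top-$k$ selection produces no inflation. Lee et al. [12] observed that Holm's method can fail on compound $p$-values, and Example 2 is an instance of the same mechanism.

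The closest procedure is the permutation version of Focused BH, by Katsevich, Sabatti and Bogomolov [10]. It estimates the number of false discoveries by applying a filter to randomized data. For greedy filters it is pooled BH. Their theorems cover the larger estimate $mt$, and they state that they have no FDR result for the permutation version. Theorems 1, 3 and 4(b) give such results for these filters in the normal model, in the limit of many randomizations.

### 5.2 Methods that use the joint null distribution

Westfall and Young [19] use this distribution to control the FWER. Yekutieli and Benjamini [20] introduced resampling estimates of the FDR in which each randomized dataset contributes a bounded ratio. These are the nearest ancestors of the free-length test. Their analysis assumes independence between null and non-null statistics.

Troendle [18] and Somerville [16] compute critical values from least favourable configurations. Romano, Shaikh and Wolf [15] obtain asymptotic control by the bootstrap. Ge, Sealfon and Speed [7] build step-down tests from null distributions of minima.

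Conditional calibration, due to Fithian and Lei [6] and recently improved by Ramdas [14], gives finite-sample control and also handles negative correlations. It calibrates hypotheses individually, using a conditional null model for each. Our tests need only top-$k$ lists drawn from one null distribution.

### 5.3 Methods that use only the raw p-values

BH is valid under PRDS [5], and Goeman [8] has improved it uniformly. A method that is valid for all PRDS distributions must in particular be valid under independence. It therefore cannot make a discovery whenever $u_{(1)}\le\tau_1$ once $G>\gamma$.

Several of our steps adapt known arguments. The telescoping sum in Lemma 1 is that of [5]. What we add is the restriction to $Y<1$ and the use of (3), which together truncate the counts. The integration in Theorem 2(b) is Su's FDR-linking argument [17]. Concavity of $F_k$ for normal statistics follows from Lemma 1 of Kozbur [11], and our Lemma 3 extends his proof to matroids. The exchangeability step in Theorem 5 is that of conformal risk control [1].

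## 6 Power on synthetic data

We compare the tests analytically in the equicorrelated model used in [9]. Let
$$Z_x=\theta_x+\sqrt\sigma\,\xi+\sqrt{1-\sigma}\,\epsilon_x,$$
where $0<\sigma<1$ and the variables $\xi$ and $\epsilon_x$ are independent standard normal. For $0<\kappa<1$, let $k=\lfloor m^\kappa\rfloor$ patterns have mean $\sqrt{2\eta\ln m}$, and let the others be null.

**Proposition 2.** Suppose that
$$(1-\sigma)(1-\kappa)<\eta<\min(1-\sigma,\,1-\kappa).$$
As $m\to\infty$, the expected fraction of signals declared tends to 1 for the fixed-length test. It tends to 0 for the single-step Westfall–Young test, and has upper limit at most $\alpha$ for BH on all $m$ patterns.

*Proof.* Choose $h_0<h_1<\eta<h_2$ inside the stated interval. Put $z_i=\sqrt{2h_i\ln m}$, and let $v_i=m^{-h_i+o(1)}$ be the normal tail at $z_i$. All but $o_P(k)$ signals have statistics between $z_1$ and $z_2$. Given $\xi$, the null statistics exceed $z_i$ independently, each with probability $m^{-h_i/(1-\sigma)+o(1)}$.

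It follows that only $o_P(k)$ null statistics exceed $z_0$, also under $\Pi_0$. Hence $F_k(v_0)\to0$, and eventually $\tau_k\ge v_0\ge2v_1$. The number $r=\min(N(v_1),k)$ is $(1-o_P(1))k$. With probability tending to one,
$$u_{(r)}\le v_1\le r\tau_k/k.$$
The first $r$ patterns are then declared, and only $o_P(k)$ of them are null.

Under $\Pi_0$, the largest statistic exceeds $z_2$ with probability tending to one. So eventually $\tau_1<v_2$, and the Westfall–Young test declares $o_P(k)$ signals.

If BH declares a pattern with statistic below $z_2$, it declares at least $mv_2/\alpha$ patterns. This number is of larger order than $k$, so the false proportion is then $1-o(1)$. Since BH has FDR at most $\alpha$, this event has probability at most $\alpha+o(1)$. Outside it, BH declares $o_P(k)$ signals. ∎

In this particular model one could also gain power by estimating $\xi$. The fixed-length test obtains its gain from the randomized lists alone.

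## 7 Discussion and conclusions

Pooling top-$k$ lists gives a family of FDR tests that runs from Westfall–Young to Benjamini–Hochberg. Each member is valid under the usual assumptions of subset pivotality and positive dependence, and each can be run with finitely many randomizations. Taking the most productive member costs a factor of at most $1+\ln G$. This is negligible when the patterns are nearly independent, and it is logarithmic in the gain when they are redundant.

The results have limits. The upper and lower bounds match as $\alpha\to0$, but we have not determined the exact worst case at a fixed level. Statistics with unequal or discrete null distributions, such as raw itemset frequencies, are not covered. Subset pivotality and PRDS must also be checked for the randomization in use, and we make no claim about them for randomizations that fix both margins of a binary matrix.
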